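# Sharp Tolerances for ε-Henig Saddle Points of Set-Valued Optimization Problems in Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much tolerance is lost in passing between ε-Henig saddle points and ε-Henig properly efficient elements. The ordering cones have nonempty algebraic interior, the objective cone has a base, and the constraint cone is vectorially closed. Firstly, under generalized subconvexlikeness and a constraint qualification, saddle points are characterized by an auxiliary primal problem. Secondly, we delete the hypothesis $0\in G(\bar x)$ from Zhou's saddle point theorem and keep its other hypotheses. A $2\epsilon$-Henig saddle point then always exists. For $\epsilon\ne0$, the factor 2 is optimal for every vectorially closed objective cone of dimension at least two, and the optimal factor in dimension one is $3/2$. Every factor greater than 1 works if $F(\bar x)$ is convex. Finally, strong duality is obtained without $0\in G(\bar x)$, with a factor of at most 2.

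## 1. Introduction

An approximate saddle point theorem is informative when the tolerance in its conclusion is known. Strodiot et al. [1] studied such theorems for scalar convex programs. Vályi [2] and Dutta and Vetrivel [3] treated vector problems, and Rong and Wu [4] treated ε-weak minimality for set-valued maps. Gutiérrez et al. [5, 6] developed saddle points and duality for approximate proper solutions of vector-valued problems, with errors described by sets. Kesarwani et al. [7] considered Geoffrion solutions with a preset trade-off bound, and Lalitha and Dhingra [8] worked with set relations. In real linear spaces, Zhou et al. [9] introduced ε-Henig proper efficiency, and Liang and Wan [10] studied exact Benson proper saddle points under relative solidness.

The closest work is that of Zhou [11]. By [11, Theorem 13], an ε-Henig saddle point yields an efficient element with tolerance $\epsilon-\bar T(\bar z)$. By [11, Theorem 16], an ε-Henig properly efficient element yields a saddle point under four conditions and the further hypothesis $0\in G(\bar x)$.

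However, these statements are not converse to each other, and the hypothesis $0\in G(\bar x)$ is severe. For finitely many scalar inequalities it requires every constraint to be active, which an approximate solution need not satisfy.

Our main result, Theorems 15 and 16, settles the cost of deleting this hypothesis. Under the four remaining conditions there is a $\kappa\epsilon$-Henig saddle point at $\bar x$, with the following optimal factors when $\epsilon\neq0$.

| Additional assumption | Factor |
|---|---|
| None | $\kappa=2$, optimal for every v-closed $C$ if $\dim Y\ge2$ |
| $\dim Y=1$ | $\kappa=3/2$ |
| $F(\bar x)$ star-shaped at $\bar y$, for example convex | every $\kappa>1$, but in general not $\kappa=1$ |
| Moreover $F(\bar x)$ finite-dimensional and compact, and $C$ v-closed | $\kappa=1$ |

The upper bound 2 comes from the familiar approximate complementary slackness argument. To our knowledge, its optimality in this direction and the smaller factors for set-valued objectives are new. We also prove one equivalence containing both theorems of [11], and a sharp bound in the converse direction relative to a given dilating cone.

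Section 2 collects notation and facts on dilating cones. Section 3 contains the saddle point theorems, and Section 4 treats duality.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $Y^*,Z^*$ be the algebraic duals. For a set $K$, put $\operatorname{cone}K=\{tk:t\ge0,\ k\in K\}$ and denote its algebraic interior by $\operatorname{cor}K$. The vector closure $\operatorname{vcl}K$ consists of those $y$ for which some $h$ satisfies $y+th\in K$ for arbitrarily small $t>0$. The set $K$ is *v-closed* if $\operatorname{vcl}K=K$.

Throughout, $C\subset Y$ and $D\subset Z$ are nontrivial pointed convex cones with nonempty algebraic interiors, $D$ is v-closed, and $\epsilon\in C$. The dual cones are $C^+$ and $D^+$. A balanced, absorbent, convex set is called *admissible*. We fix a base $B$ of $C$, that is, a convex set with $C=\operatorname{cone}B$ and $0\notin B+V$ for some admissible $V$. Put
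$$B^{st}=\{\lambda\in Y^*:\inf\lambda(B)>0\}.$$

We use the basic separation theorem [12]: if $M,N$ are nonempty convex sets, $\operatorname{cor}M\ne\emptyset$ and $N\cap\operatorname{cor}M=\emptyset$, then a nonzero linear functional separates $M$ and $N$.

**Definition 1** (see [9]). Let $\bar y\in K\subset Y$. We write $\bar y\in\epsilon\text{-}H_{\min}(K,B)$ if some admissible $V$ with $0\notin B+V$ satisfies
$$\operatorname{cone}(K-\bar y+\epsilon)\cap(-\operatorname{cone}(B+V))=\{0\}.$$
We write $\bar y\in\epsilon\text{-}H_{\max}(K,B)$ if $-\bar y\in\epsilon\text{-}H_{\min}(-K,B)$.

**Definition 2** (see [11]). A set-valued map $I:A\rightrightarrows Y\times Z$ is *generalized $C\times D$-subconvexlike* if $\operatorname{cone}I(A)+\operatorname{cor}(C\times D)$ is convex.

The next notion is an algebraic form of Henig's dilating cones [13].

**Definition 3.** A convex set $H\subset Y$ is a *dilating cone* if $tH=H$ for all $t>0$, $\operatorname{cor}H=H$, $0\notin H$, and $B+V\subset H$ for some admissible $V$.

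**Lemma 4.** *The following statements hold.*

(i) *A dilating cone $H$ satisfies $C\setminus\{0\}\subset H$ and $H+C\subset H$. The intersection of two dilating cones is dilating, and $\{\lambda>0\}$ is dilating for $\lambda\in B^{st}$.*

(ii) *A point $\bar y\in K$ lies in $\epsilon\text{-}H_{\min}(K,B)$ if and only if $K\cap(\bar y-\epsilon-H)=\emptyset$ for some dilating $H$. It lies in $\epsilon\text{-}H_{\max}(K,B)$ if and only if $K\cap(\bar y+\epsilon+H)=\emptyset$ for some dilating $H$.*

(iii) *A nonzero functional that is nonnegative on a dilating cone $H$ is positive on $H$ and belongs to $B^{st}$. For each $y\notin H$ there is such a functional $\lambda$ with $\lambda(y)\le0$. In particular, $B^{st}\ne\emptyset$.*

(iv) *If $Q$ is a v-closed convex cone, $\operatorname{cor}Q\neq\emptyset$ and $y\notin Q$, then $\nu(y)<0$ for some $\nu\in Q^+$.*

*Proof.* Part (i) follows from the definition.

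For (ii), let $V$ be admissible with $0\notin B+V$. Then $(0,\infty)(B+\operatorname{cor}V)$ is a dilating cone contained in $\operatorname{cone}(B+V)\setminus\{0\}$. Conversely, $B+V\subset H$ implies $0\notin B+V$ and $\operatorname{cone}(B+V)\subset H\cup\{0\}$.

For (iii), positivity follows from $\operatorname{cor}H=H$. If $B+V\subset H$, choose $v\in V$ with $\lambda(v)<0$. Then $\inf\lambda(B)\ge-\lambda(v)>0$. The other assertions follow by separating a point from $H$.

For (iv), take $e\in\operatorname{cor}Q$ and $t>0$ with $y+te\notin Q$. Separation gives $\nu\in Q^+\setminus\{0\}$ with $\nu(y)\le-t\nu(e)<0$. □

**Lemma 5.** *Let $\lambda\in B^{st}$, $e\in\operatorname{cor}C$, $\lambda(e)=1$ and $\eta>0$. Define*
$$J_\eta y=\frac{y+\eta\lambda(y)e}{1+\eta},\qquad C_\eta=J_\eta^{-1}(C),\qquad H_\eta=J_\eta^{-1}(\operatorname{cor}C).$$
*Then $H_\eta$ is dilating, $\lambda>0$ on $H_\eta$, and*
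$$\lambda(J_\eta y)=\lambda(y),\qquad y-J_\eta y=\eta\,(J_\eta y-\lambda(y)e).\tag{1}$$

*Proof.* The identities are immediate, and the first gives $\lambda>0$ on $H_\eta$. Since $J_\eta$ is linear, only the last condition of Definition 3 needs proof. Put $\beta=\inf\lambda(B)$. The set
$$V=\{v:|\lambda(v)|\le\beta/2,\ (\eta\beta/4)e\pm v\in C\}$$
is admissible. For $b\in B$ and $v\in V$,
$$(1+\eta)J_\eta(b+v)=b+\bigl(v+\tfrac{\eta\beta}{4}e\bigr)+\eta\bigl(\lambda(b+v)-\tfrac\beta4\bigr)e\in\operatorname{cor}C.\qquad\square$$

## 3. ε-Henig Saddle Points

Let $\emptyset\ne A\subset X$, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. Consider
$$\text{(VP)}\qquad\min F(x)\quad\text{subject to}\quad x\in S:=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$
A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is an *ε-Henig properly efficient element* if $\bar y\in\epsilon\text{-}H_{\min}(F(S),B)$.

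Let $L^+$ be the set of linear maps $T:Z\to Y$ with $T(D)\subset C$. The Lagrangian is $L(x,T)=F(x)+T(G(x))$. We write $L(A,T)$ and $L(x,L^+)$ for its unions over $x\in A$ and over $T\in L^+$. Clearly
$$F(S)\subset L(A,T)+C\qquad(T\in L^+).\tag{2}$$

**Definition 6** (see [11]). A pair $(\bar x,\bar T)\in A\times L^+$ is an *ε-Henig proper saddle point* if there is
$$w\in L(\bar x,\bar T)\cap\epsilon\text{-}H_{\min}(L(A,\bar T),B)\cap\epsilon\text{-}H_{\max}(L(\bar x,L^+),B).$$

We call $w$ an *ε-saddle value*. By Lemma 4, this means that $w\in L(\bar x,\bar T)$ and, for some dilating $H$,
$$L(A,\bar T)\cap(w-\epsilon-H)=\emptyset,\qquad L(\bar x,L^+)\cap(w+\epsilon+H)=\emptyset.\tag{3}$$

We use the two assumptions of [11], with $u\in Y$:

- $(\mathrm{SC}_u)$: the map $x\mapsto(F(x)-u)\times G(x)$ is generalized $C\times D$-subconvexlike.
- (CQ): $\operatorname{vcl}\operatorname{cone}(G(A)+D)=Z$.

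If $(F\times G)(A)+C\times D$ is convex, then $(\mathrm{SC}_u)$ holds for every $u$.

The first lemma is essentially contained in [11, Proposition 11].

**Lemma 7.** *Let $H$ be dilating and $p\in Y$. Then $L(\bar x,L^+)\cap(p+H)=\emptyset$ if and only if $G(\bar x)\subset-D$ and $F(\bar x)\cap(p+H)=\emptyset$.*

*Proof. Necessity.* The choice $T=0$ gives the condition on $F$. Suppose that $z\in G(\bar x)\setminus(-D)$. By Lemma 4(iv), $\mu(z)>0$ for some $\mu\in D^+$. Take $b\in B$ and $y\in F(\bar x)$. Since $b\in\operatorname{cor}H$, we have $y+r\mu(z)b\in p+H$ for large $r$. But $r\mu(\cdot)b\in L^+$, a contradiction.

*Sufficiency.* We have $L(\bar x,L^+)\subset F(\bar x)-C$ and $H+C\subset H$. □

For $(c,\bar z)=(0,0)$, the next lemma is the usual scalar multiplier rule; compare [9].

**Lemma 8.** *Assume $(\mathrm{SC}_u)$ and* (CQ). *Let $c\in Y$, $\bar z\in Z$, and let $H$ be dilating. Suppose that $y+tc\notin u-H$ whenever $(y,z)\in(F\times G)(A)$, $t\in\mathbb R$ and $z+t\bar z\in-D$. Then there are $\lambda\in B^{st}$ and $\mu\in D^+$ with $\lambda(c)+\mu(\bar z)=0$ and*
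$$\lambda(y-u)+\mu(z)\ge0\qquad\text{for all }(y,z)\in(F\times G)(A).\tag{4}$$

*Proof.* Put $N=-(H\times\operatorname{cor}D)$ and
$$M=\operatorname{cone}\bigl((F\times G)(A)-(u,0)\bigr)+\operatorname{cor}(C\times D)+\mathbb R(c,\bar z).$$
Both sets are convex and invariant under positive multiples.

If they meet, then $r(y-u,z)+t(c,\bar z)\in N$ for some $r\ge0$, $t\in\mathbb R$ and $(y,z)\in(F\times G)(A)$. Since $N$ is algebraically open, we may assume $r>0$. Division by $r$ contradicts the hypothesis.

Hence some $(\lambda,\mu)\ne0$ is nonnegative on $M$ and on $-N$. It follows that $\lambda\ge0$ on $H$, $\mu\in D^+$, $\lambda(c)+\mu(\bar z)=0$, and (4) holds. If $\lambda=0$, then $\mu\geq 0$ on $G(A)+D$, and (CQ) gives $\mu=0$. Thus $\lambda\ne0$, and Lemma 4(iii) gives $\lambda\in B^{st}$. □

**Lemma 9.** *Let $\lambda\in B^{st}$ and $\mu\in D^+$ satisfy (4). If $c\in C$ and $\lambda(c)+\mu(\bar z)=0$, there is $\bar T\in L^+$ of rank at most one with $\bar T\bar z=-c$ and $\inf\lambda(L(A,\bar T))\ge\lambda(u)$.*

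*Proof.* Put $\bar T=\mu(\cdot)b/\lambda(b)$, where $b=c$ if $c\ne0$, and $b$ is any element of $B$ otherwise. Then $\bar T\bar z=-c$ and $\lambda\circ\bar T=\mu$. □

For $\bar z\in Z$ and $c\in C$, we introduce a problem in which $\bar z$ can be bought or sold at the vector price $c$:
$$(\mathrm{VP})_{\bar z,c}\qquad\min F(x)+tc\quad\text{subject to}\quad(x,t)\in A\times\mathbb R,\quad(G(x)+t\bar z)\cap(-D)\ne\emptyset.$$
By Lemma 7, every saddle value has the form $\bar y-c$, where $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)$ and $c=-\bar T\bar z\in C$. The following theorem therefore applies to all saddle values.

**Theorem 10.** *Let $\bar x\in A$, $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)$, $c\in C$ and $w=\bar y-c$. Consider the following statements.*

(a) *There is $\bar T\in L^+$ with $\bar T\bar z=-c$ such that $w$ is an ε-saddle value at $(\bar x,\bar T)$.*

(b) *We have $G(\bar x)\subset-D$, $F(\bar x)\cap(w+\epsilon+H)=\emptyset$ for some dilating $H$, and $((\bar x,-1),w)$ is an ε-Henig properly efficient element of $(\mathrm{VP})_{\bar z,c}$.*

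*Then* (a) *implies* (b). *Under $(\mathrm{SC}_{w-\epsilon})$ and* (CQ), *the statements are equivalent, and $\bar T$ can be taken of rank at most one.*

*Proof.* Assume (a), and take $H$ as in (3). Lemma 7 gives the first two assertions of (b). The point $(\bar x,-1)$ is feasible and has $w$ among its values. If $y\in F(x)$, $z\in G(x)$ and $z+t\bar z\in-D$, then
$$y+tc=(y+\bar Tz)-\bar T(z+t\bar z)\in L(A,\bar T)+C.$$
Therefore $y+tc\notin w-\epsilon-H$, which proves (b).

Conversely, apply Lemmas 8 and 9 with $u=w-\epsilon$. We obtain $\bar T$ such that $w\in L(\bar x,\bar T)$ and $L(A,\bar T)$ misses $w-\epsilon-\{\lambda>0\}$. Lemma 7 supplies the maximality of $w$. □

**Remark 11.** Restricting (b) to $t=0$ shows that $(\bar x,\bar y)$ is $(\epsilon+c)$-Henig properly efficient for (VP). This is [11, Theorem 13]. Restricting it to $t=-1$ gives tolerance $\epsilon$ under the constraint $G(x)\cap(\bar z-D)\ne\emptyset$, a vector form of Everett's observation [14]. For $\bar z=0$ and $c=0$, the implication from (b) to (a) is [11, Theorem 16].

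We next replace $\epsilon+c$ by a multiple of $\epsilon$. For $\epsilon\ne0$ and a dilating cone $H$, put
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }H,\ \lambda(\epsilon)=1\},\qquad
\Gamma=\sup\Bigl\{\frac{\lambda(c)}{\nu(c)}:c\in C\setminus\{0\},\ \lambda,\nu\in\Lambda\Bigr\}.$$
Then $\log\Gamma\in[0,\infty]$ is the radius of $C\setminus\{0\}$ about $\epsilon$ in Hilbert's projective metric of $H$; see [15].

**Theorem 12.** *Let $\epsilon\ne0$, and let $w=\bar y+\bar T\bar z$ satisfy (3), where $\bar T\in L^+$, $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. If $\Gamma<\infty$, then $(\bar x,\bar y)$ is a $(1+\Gamma)\epsilon$-Henig properly efficient element of* (VP). *For every $H$ and $0\le\kappa<1+\Gamma$, the conclusion with $\kappa$ in place of $1+\Gamma$ fails for some linear problem.*

*Proof.* Put $c=-\bar T\bar z$. By Lemma 7, $\bar x\in S$, $c\in C$ and $c-\epsilon\notin H$. Hence $\nu(c)\le1$ for some $\nu\in\Lambda$, and so $\lambda(c)\le\Gamma$ for all $\lambda\in\Lambda$.

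Let $y\in F(S)$. By (2) and (3), $\bar y-c-\epsilon-y\notin H$. Thus some $\lambda\in\Lambda$ satisfies $\lambda(\bar y-y)\le1+\lambda(c)\le1+\Gamma$. Consequently $y\notin\bar y-(1+\Gamma)\epsilon-H$.

For optimality, choose $c\in C\setminus\{0\}$ and $\lambda,\nu\in\Lambda$ with $\nu(c)=1$ and $\rho:=\lambda(c)>\kappa-1$. Take $Z=\mathbb R$, $D=\mathbb R_+$ and
$$A=\{(y,z):\lambda(y)+z\ge-1-\rho\},\qquad F(y,z)=\{y\},\qquad G(y,z)=\{z\}.$$
Let $\bar x=(0,-\rho)$, $\bar y=0$, $\bar Tz=zc/\rho$ and $w=-c$. We have $\lambda\ge\lambda(w-\epsilon)$ on $L(A,\bar T)$ and $\nu(c-\epsilon)=0$, so (3) holds by Lemma 7. However, $F(S)$ contains $-(1+\rho)\epsilon\in-\kappa\epsilon-(C\setminus\{0\})$. □

**Remark 13.** If $H$ is a half-space, then $\Gamma=1$ and we recover the classical scalar factor 2. If $C=\mathbb R^2_+$, $\epsilon=(1,1)$ and $H=\{y:y_1+My_2>0,\ My_1+y_2>0\}$ with $M\ge1$, then the optimal factor is $1+M$.

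We now pass from efficient elements to saddle points.

**Definition 14.** Let $\gamma\ge0$. A set $P\subset Y$ is *γ-star-shaped at $\bar y\in P$* if, for all $y\in P$ and $t\in[0,1]$, some $y'\in P$ satisfies
$$\gamma\epsilon\pm\bigl(y'-(1-t)\bar y-ty\bigr)\in C.$$

For $\gamma=0$ this is ordinary star-shapedness at $\bar y$.

**Theorem 15.** *Let $\bar x\in S$ and $\bar y\in F(\bar x)$. Assume that*

(i) *$(\bar x,\bar y)$ is an ε-Henig properly efficient element of* (VP);

(ii) *$(\mathrm{SC}_{\bar y-\epsilon})$ holds;*

(iii) (CQ) *holds;*

(iv) $\bar y\in\epsilon\text{-}H_{\max}(L(\bar x,L^+),B)$.

*In each of the following cases there is $\bar T\in L^+$ of rank at most one such that $(\bar x,\bar T)$ is a $\kappa\epsilon$-Henig proper saddle point:*

(a) $\kappa=2$;

(b) *$\kappa=3/2$ and $\dim Y=1$;*

(c) *$\kappa>1+\gamma$ and $F(\bar x)$ is γ-star-shaped at $\bar y$;*

(d) *$\kappa=1$, $C$ is v-closed, and $F(\bar x)$ is a compact subset of a finite-dimensional subspace that is star-shaped at $\bar y$;*

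(e) *$\kappa=1$, and $\epsilon=0$, or $0\in G(\bar x)$, or $F(\bar x)=\{\bar y\}$.*

*Proof. Step 1: reduction.* Put $K=F(\bar x)-\bar y$, so that $0\in K$. By (iv) and Lemma 7, $G(\bar x)\subset-D$ and there is a dilating $H$ with
$$K\cap(\epsilon+H)=\emptyset.\tag{5}$$
By (i)–(iii) and Lemma 8, applied with the pair $(0,0)$, there are $\lambda\in B^{st}$ and $\mu\in D^+$ satisfying (4) with $u=\bar y-\epsilon$. Fix $\bar z\in G(\bar x)$, taking $\bar z=0$ if possible, and put $s=-\mu(\bar z)$. Evaluating (4) at $(\bar y,\bar z)$ gives $0\le s\le\lambda(\epsilon)$.

It suffices to find $k\in K$, $c\in C$ and a dilating $H'$ such that
$$\lambda(c)=s,\qquad\lambda(k)\le s+(\kappa-1)\lambda(\epsilon),\qquad K\cap(k-c+\kappa\epsilon+H')=\emptyset.\tag{6}$$
Indeed, take $\bar T$ from Lemma 9 and put $w=\bar y+k-c\in L(\bar x,\bar T)$. Then
$$\lambda(w-\kappa\epsilon)\le\lambda(\bar y-\epsilon)\le\inf\lambda(L(A,\bar T)),$$
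which gives the required minimality. Maximality follows from (6) and Lemma 7.

If $s=0$, take $k=c=0$ and $H'=H$. This covers the cases $\epsilon=0$ and $0\in G(\bar x)$. From now on we rescale $(\lambda,\mu)$ so that $\lambda(\epsilon)=1$ and $0<s\le1$.

*Step 2: cases* (a), (b) *and* (e). Take $c=s\epsilon$ and $H'=H$. In case (a), the choice $k=0$ works by (5), because $2-s\ge1$. If $K=\{0\}$, the same choice works with $\kappa=1$, because $0\notin(1-s)\epsilon+H$.

In case (b), identify $Y$ with $\mathbb R$ through $\lambda$. Then $H=(0,\infty)$ and $m:=\sup K\le1$. If $s\le1/2$, take $k=0$. Otherwise take $k\in K$ with $k\ge m-1/2$. Then $k\le1\le s+1/2$ and $k-s+3/2\ge m$, so (6) holds.

*Step 3: a construction for* (c) *and* (d). Fix $e\in\operatorname{cor}C$ with $\lambda(e)=1$, use the notation of Lemma 5, and put $m_\eta=\sup\lambda(K\cap C_\eta)$. We claim that (6) can be satisfied whenever some $k\in K\cap C_\eta$ obeys
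$$\lambda(k)\le s,\qquad\lambda(k)+\kappa-s\ge m_\eta.\tag{7}$$

Take $c=J_\eta k+(s-\lambda(k))\epsilon$. Then $c\in C$ and $\lambda(c)=s$. For $q=k-c+\kappa\epsilon$ we have $\lambda(q)=\lambda(k)+\kappa-s\ge m_\eta\ge0$. By (1),
$$q+\eta\lambda(q)e=\eta J_\eta k+\eta(\kappa-s)e+\lambda(q)\epsilon\in C.$$
Thus $q\in C_\eta$. It follows that $q+H_\eta\subset C_\eta\cap\{\lambda>m_\eta\}$, and the latter set misses $K$. The claim holds with $H'=H_\eta$.

*Step 4: case* (c). Put $\delta=\kappa-1-\gamma>0$. Since $\epsilon\in\operatorname{cor}H$, we can choose $\eta>0$ with $\delta\epsilon-\eta e\in H$.

If $m_\eta\le s$, any $k\in K\cap C_\eta$ with $\lambda(k)\ge m_\eta-\delta$ satisfies (7).

If $m_\eta>s$, take $k_1\in K\cap C_\eta$ with $\lambda(k_1)>s$ and put $k_0=sk_1/\lambda(k_1)$. By Definition 14, some $k\in K$ satisfies $\gamma\epsilon\pm(k-k_0)\in C$. Let $c=J_\eta k_0\in C$. Then $\lambda(c)=s$ and $\lambda(k)\le s+\gamma\le s+\kappa-1$. Moreover, (1) gives
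$$k-c+(\kappa-1)\epsilon=(k-k_0+\gamma\epsilon)+\eta c+\eta(1-s)e+(\delta\epsilon-\eta e)\in H.$$
Hence $k-c+\kappa\epsilon+H\subset\epsilon+H$, and (5) yields (6) with $H'=H$.

*Step 5: case* (d). If some $k\in K\cap C$ has $\lambda(k)=s$, take $c=k$ and $H'=H$. Otherwise consider
$$K_\eta=\{k\in K:\lambda(k)=s,\ k+\eta se\in C\}.$$
These sets are compact by Lemma 4(iv), and they decrease as $\eta\downarrow0$. Their intersection is empty because $C$ is v-closed. So $K_\eta=\emptyset$ for some $\eta>0$.

Star-shapedness now gives $\lambda<s$ on $K\cap C_\eta$. A maximizer $k$ of $\lambda$ on this nonempty compact set satisfies (7) with $\kappa=1$. □

The next theorem shows that these losses really occur. In particular, [11, Theorem 16] becomes false if $0\in G(\bar x)$ is deleted and the tolerance is left unchanged.

**Theorem 16.** *Let $\epsilon\ne0$ and $\kappa\ge0$. In each case below there is a problem with $Z=\mathbb R$ and $D=\mathbb R_+$, whose joint image $(F\times G)(A)$ is a half-space, such that* (i)–(iv) *of Theorem 15 hold at a pair $(\bar x,\bar y)$ but no $(\bar x,T)$ is a $\kappa\epsilon$-Henig proper saddle point.*

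(a) *$C$ is v-closed, $\dim Y\ge2$ and $\kappa<2$.*

(b) *$\dim Y=1$, $0<\gamma\le1/2$ and $\kappa<1+\gamma$. Here $F(\bar x)$ is compact and γ-star-shaped at $\bar y$.*

(c) *$\dim Y=1$ and $\kappa=1$. Here $F(\bar x)$ is a bounded interval.*

(d) *$\kappa<1$. Here $F(\bar x)$ is a singleton.*

*Proof.* Fix $\lambda\in B^{st}$ with $\lambda(\epsilon)=1$. Let $s\in(0,1]$, and let $K$ be a set with $0\in K\subset\{\lambda\ge0\}$ that satisfies (5) for some dilating cone. Define
$$A=\{(y,z)\in Y\times\mathbb R:\lambda(y)+z\ge-1\},\qquad\bar x=(0,-s),\qquad\bar y=0.$$
Put $G(y,z)=\{z\}$ on $A$, $F(\bar x)=K$, and $F(y,z)=\{y\}$ elsewhere.

Then $(F\times G)(A)=A$, so (ii) and (iii) hold. Condition (i) follows from $F(S)\subset\{\lambda\ge-1\}$, and (iv) follows from Lemma 7.

Every $T\in L^+$ has the form $Tz=zb$ with $b\in C$. The set $L(A,T)$ equals $Y$ if $\lambda(b)\ne1$, and equals $\{\lambda\ge-1\}$ if $\lambda(b)=1$. Suppose that $k-sb$, with $k\in K$, is a $\kappa\epsilon$-saddle value at $(\bar x,T)$. Minimality gives $k-sb-(\kappa+t)\epsilon\notin L(A,T)$ for all $t>0$. Together with maximality, this yields
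$$\lambda(b)=1,\qquad\lambda(k)\le s+\kappa-1,\qquad K\cap\bigl(k-sb+\kappa\epsilon+(C\setminus\{0\})\bigr)=\emptyset.\tag{8}$$
We choose $s$ and $K$ so that (8) is impossible.

(a) Take $s=1$ and $0<\eta<(2-\kappa)/2$. With $e$ and $H_\eta$ as in Lemma 5, put
$$K=\{0\}\cup\{y:\lambda(y)=3,\ y-\epsilon\notin H_\eta\}.$$
Then (5) holds with $H_\eta$. If (8) holds, necessarily $k=0$.

Put $r=4-\kappa$ and $Q=\{q\in C:\lambda(q)=1\}$. For $q\in Q$, the point $\kappa\epsilon-b+rq$ has λ-value 3 and, by (8), is not in $K$. Hence $(\kappa-1)\epsilon-b+rq\in H_\eta$, which gives
$$rq-v\in C,\qquad\text{where }v=b-(\kappa-1)\epsilon-2\eta e.$$
Here $\alpha:=\lambda(v)=2-\kappa-2\eta$ lies in $(0,r)$. With $q_0=v/\alpha$ and $\theta=r/(r-\alpha)>1$, the map
$$q\longmapsto\frac{rq-v}{r-\alpha}=q_0+\theta(q-q_0)$$
therefore sends $Q$ into itself.

Since $e\in\operatorname{cor}C$ and $\ker\lambda\ne\{0\}$, there is $q\in Q$ with $q\ne q_0$. Iteration gives $q-q_0+\theta^{-n}q_0\in C$ for all $n$. Thus $q-q_0\in\operatorname{vcl}C=C$. This nonzero vector has λ-value 0, contrary to $\lambda\in B^{st}$.

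(b) Identify $Y$ with $\mathbb R$ through $\lambda$. Take $s=\gamma$ and $K=\{0\}\cup[2\gamma,1]$, which is γ-star-shaped at 0. The inequality in (8) gives $k<2\gamma$, so $k=0$. The last condition then fails, because $1\in K$ and $1>\kappa-\gamma$.

(c) Take $s=1$ and $K=[0,1)$. Then (8) would make $k$ the greatest element of $K$, which does not exist.

(d) Take $K=\{0\}$ and $0<s<1-\kappa$. The inequality in (8) fails. □

**Remark 17.** Conditions (i)–(iv) of Theorem 15 are those of [11, Theorem 16], with the base $B$ in (iv) where $C$ is printed there. A condition of this type is unavoidable. If $\bar y-c$ is an ε-saddle value with $\bar y\in F(\bar x)$ and $c\in C$, then (3) and $c+H\supset H$ need not be compared directly: since $\bar y+\epsilon+H\subset\bar y-c+\epsilon+H$, condition (iv) follows from (3). The choice $\gamma=1/2$ in Theorem 16(b) proves that the factor $3/2$ is optimal.

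## 4. ε-Duality

Following [11], put $\Phi(T)=\epsilon\text{-}H_{\min}(L(A,T),B)$ and $\Omega=\bigcup_{T\in L^+}\Phi(T)$. The dual problem (VD) is to maximize over $\Omega$. A point $w\in\Omega$ is *$\kappa\epsilon$-efficient* for (VD) if
$$(\Omega-w-\kappa\epsilon)\cap(C\setminus\{0\})=\emptyset.$$

**Theorem 18** (ε-strong duality). *Assume* (i)–(iii) *of Theorem 15, and let $\bar z\in G(\bar x)\cap(-D)$. There are $s\in[0,1]$ and $\bar T\in L^+$ such that*
$$w:=\bar y-s\epsilon=\bar y+\bar T\bar z\in\Phi(\bar T)$$
*and $w$ is $(1+s)\epsilon$-efficient for* (VD). *If $\bar z=0$, one can take $s=0$.*

*If $(\mathrm{SC}_{\bar y-\theta\epsilon})$ holds for all $\theta\in[0,1]$, then for every $\kappa>1$ one can choose $s$ and $\bar T$ so that $w$ is $\kappa\epsilon$-efficient.*

*Proof.* By (2), every $p\in\Omega$ satisfies
$$F(S)\cap(p-\epsilon-H)=\emptyset\quad\text{for some dilating }H.\tag{9}$$
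In particular, $p-\bar y-\epsilon\notin C\setminus\{0\}$. If $\epsilon=0$, Lemma 8 gives $\mu(\bar z)=0$, and Lemma 9 with $c=0$ proves the theorem. Assume $\epsilon\ne0$.

Let $\theta\in[0,1]$ be such that $(\bar x,\bar y)$ is $\theta\epsilon$-Henig properly efficient and $(\mathrm{SC}_{\bar y-\theta\epsilon})$ holds. Lemma 8 gives (4) with $u=\bar y-\theta\epsilon$, and we normalize $\lambda(\epsilon)=1$. Then $s=-\mu(\bar z)\in[0,\theta]$. Lemma 9 with $c=s\epsilon$ gives $\bar T$ with $w\in L(\bar x,\bar T)$ and
$$\inf\lambda(L(A,\bar T))\ge\lambda(\bar y)-\theta\ge\lambda(w-\epsilon).$$
Thus $w\in\Phi(\bar T)$. The choice $\theta=1$ and (9) prove the first part.

For the second part, let $\theta_0\le1$ be the infimum of those $\theta\ge0$ for which $(\bar x,\bar y)$ is $\theta\epsilon$-Henig properly efficient. Put $\delta=(\kappa-1)/2$ and use $\theta=\min\{1,\theta_0+\delta\}$ above.

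Suppose that $p\in\Omega$ and $p-w-\kappa\epsilon\in C\setminus\{0\}$. Since $s\le\theta_0+\delta$, we have $p-\epsilon\in\bar y-(\theta_0-\delta)\epsilon+C$. By (9),
$$F(S)\cap\bigl(\bar y-(\theta_0-\delta)\epsilon-H\bigr)=\emptyset.$$
If $\theta_0\ge\delta$, this contradicts the definition of $\theta_0$. If $\theta_0<\delta$, then $\bar y$ itself lies in the intersection, again a contradiction. □

**Remark 19.** The case $\bar z=0$ is [11, Theorem 21].

## 5. Conclusions

Under the other hypotheses of [11, Theorem 16], the requirement $0\in G(\bar x)$ can be deleted at a precisely known cost. The optimal factor is 2 for v-closed cones of dimension at least two and $3/2$ in dimension one, while every factor greater than 1 suffices when $F(\bar x)$ is star-shaped at $\bar y$. We have not determined the best factor for γ-star-shaped values when $\gamma>0$ and $\dim Y\ge2$, nor whether the first bound in Theorem 18 is optimal.
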